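# Deliberate Buffer Overflow and the Minimum Delay of an Energy Harvesting Sensor at Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor that cannot discard packets can still shed load: it can hold back transmissions, let its buffer overflow, and recharge in the meantime. We determine what this is worth in the scheduling model of Sharma, Mastronarde, and Chakareski. We use the long-run average cost, a generic harvesting rate, and traffic at the largest sustainable rate, and we let the buffer and battery grow in proportion. Let $\kappa$ be the ratio of the battery size, converted to packets, to the buffer size $N_b$. For any fixed overflow penalty, the optimal average backlog is (i) asymptotic to $(1-\kappa)^2N_b/2$ if $\kappa<1$; (ii) $\Theta(N_b^{1/3})$ if the two sizes are equal; and (iii) $\Theta(\log N_b)$ or $\Theta(1)$, depending on the channel, if $\kappa>1$. A hysteresis policy attains these orders while dropping only an $O(1/N_b)$ fraction of the packets. For a channel without fading, we find the exact constant in all three regimes. We also show that on such a channel every policy that is non-decreasing in both the backlog and the battery state, including the greedy policy, has a backlog linear in $N_b$.

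## I. Introduction

An energy harvesting sensor (EHS) keeps two queues, one of data and one of energy. Sharma, Mastronarde, and Chakareski [1], [2] model its transmission scheduling as a Markov decision process (MDP) with a holding cost and a penalty for buffer overflow. Their sensor only chooses whether to transmit and has no admission control. Overflow therefore looks like an accident to be avoided, and a poor channel looks like the only reason to wait. We ask whether the sensor should ever *cause* an overflow, and how much delay it can save by doing so.

One line of earlier work concerns the form of delay-optimal policies. With an unbounded data buffer, no fading, and a rate linear in the energy spent, greedy transmission minimizes the mean delay [3, Theorem 4]. The structural analysis in [1] also assumes an unbounded buffer for its result on increasing differences in the backlog. The work closest to ours is that of Sayedana and Mahajan [4]. In a related finite-buffer model, they compute small examples whose optimal policies transmit less when the buffer is full, and they report losses of 5–13% for monotone policies. They do not study how the effect scales.

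A second line concerns the sizes of the two stores. Srivastava and Koksal [5] study how the probabilities of data loss and battery discharge decay with these sizes. Berger [6] shows that the loss of a token bank depends only on their sum. Heavy-traffic control of finite buffers, as in [7], lets the controller reject arrivals directly. Our sensor can reject a packet only after filling its whole buffer, and it must then pay to empty the buffer again.

We study the model of [1] under the average cost, at capacity, with a generic harvesting rate and with the buffer and battery growing in proportion. We obtain three results.

- For every irreducible finite Markov channel and every fixed overflow penalty, the optimal backlog has a phase transition where the battery can just pay for one full buffer. It is linear in $N_b$ below this point, of order $N_b^{1/3}$ at it, and at most logarithmic above it.
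- A policy with one bit of memory attains these orders, with a drop rate within a constant factor of the smallest possible. Without fading, it attains the exact leading constants.
- Without fading, all policies that are non-decreasing in both the backlog and the battery state have linear backlog. Above the transition they are worse than optimal by a factor of order $N_b$.

Several of our tools are borrowed. Reduction to a scalar workload is standard in heavy traffic [8]. Our thresholds resemble those of Brownian impulse control [9], and the cube root arises from the same balance as in the Miller–Orr cash model [10]. Logarithmic safety margins appear in [11], and steady-state drift arguments in [12]. The new step is to show that a sensor with no impulse action can produce one through overflow, and to bound from below what this costs under any policy. We do not use the structural results of [1].

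Section II describes the model, and Section III states the problem and the policy. Section IV gives the results, Section V evaluates them in two examples, and Section VI concludes. The proofs are in the appendix.

## II. Wireless Sensor Model

We use the slotted model of [1]. The state consists of the backlog $b\in\{0,\dots,N_b\}$, the battery state $e\in\{0,\dots,N_e\}$, and the channel state $h$. The action is $a=1$ (transmit one packet) or $a=0$ (wait). Transmission requires $b\ge1$ and $e\ge e_{\rm TX}$. We write $B=N_b$, and $\Delta X$ for the change in a quantity $X$ over one slot.

### A. Channel model

The channel is an irreducible Markov chain with $N_h$ states, transition matrix $P^h$, and stationary law $\nu$. We write $\nu(Y)$ for the mean of a function $Y(h)$. In each slot, a variable $F\in\{0,1\}$, unseen when the action is chosen, records whether a transmission would succeed. It equals 1 with probability $p=p(h)$, which is one minus the packet loss rate. The channel is *static* if $N_h=1$.

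### B. Energy harvesting model

The harvests $e_H$ are i.i.d. bounded non-negative integers. The next battery state is $\min(e-a\,e_{\rm TX}+e_H,N_e)$.

### C. Traffic model

The packet arrivals $l$ are i.i.d. bounded non-negative integers with mean $\lambda$. The backlog evolves as
$$\Delta b=l-aF-d,\qquad d=(b-aF+l-B)^+, \tag{1}$$
where $d$ is the number of dropped packets. Given $h$, the variables $l$, $e_H$, $F$, and the next channel state $h'$ are independent of each other and of the past.

## III. The Average-Cost Scheduling Problem at Capacity

As in [1], a slot costs $b+\eta d$, where $\eta\ge0$ is the overflow penalty. Let $J^*$ be the minimum long-run average cost. The MDP is finite, so a stationary policy attains $J^*$. For fixed sizes, the discount-optimal policy of [1] also attains it once the discount factor is close enough to 1 [13, Ch. 10].

A *steady state* of a policy is a stationary version of its controlled chain, indexed by all integer times. Long-run averages from any initial state are expectations in some steady state. Our bounds hold in every steady state, and hence for every initial state. We write $Q=\mathbb E\,b$ and $D=\mathbb E\,d$. By Little's law, the mean delay is $Q/(\lambda-D)$.

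### A. Capacity and workload

The harvest pays for $\rho=\mathbb E\,e_H/e_{\rm TX}$ attempts per slot. We assume that there is a $p_*>0$ with
$$\nu(p>p_*)<\rho<\nu(p\ge p_*). \tag{2}$$
This holds for all but finitely many $\rho\in(0,\nu(p>0))$. We call a channel state *good*, *marginal*, or *bad* according as $p>p_*$, $p=p_*$, or $p<p_*$.

Put $g(h)=(p(h)-p_*)^+$. Since $ap\le p_*a+g$, no policy delivers more than $p_*\rho+\nu(g)$ packets per slot. We load the sensor at this capacity:
$$\lambda=p_*\rho+\nu(g). \tag{3}$$
Then $0<\lambda\le\rho<1$.

We convert energy to packets at the marginal rate, setting
$$r=\frac{p_*e}{e_{\rm TX}},\qquad u=\frac{p_*e_H}{e_{\rm TX}},\qquad M=\frac{p_*N_e}{e_{\rm TX}}.$$
Thus $\Delta r=u-p_*a-o$, where $o\ge0$ is the energy lost to a full battery. The *workload* is $w=b-r$.

**Standing assumptions.** Conditions (2) and (3) hold, $B\to\infty$, and $M/B\to\kappa\in(0,\infty)$. The channel, the arrival laws, and $e_{\rm TX}$ are fixed. The penalty $\eta$ may depend on $B$.

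Away from the boundaries, using only the good slots makes both $b$ and $r$ rise at mean rate $\mu_+$. Using the marginal slots as well makes both fall at mean rate $\mu_-$. Here
$$\mu_+=p_*\big(\rho-\nu(p>p_*)\big),\quad \mu_-=p_*\big(\nu(p\ge p_*)-\rho\big),\quad K=\frac1{2\mu_+}+\frac1{2\mu_-}. \tag{4}$$
Filling and then emptying the buffer at these rates incurs a holding cost of about $KB^2$.

### B. A hysteresis policy

Algorithm 1 has thresholds $s<t$ with $s\ge B-M$, and a safety margin $L$. If a good state exists, $L=L_0\log B$ for a sufficiently large constant $L_0$. Otherwise $L=p_*$.

> **Algorithm 1: Hysteresis policy.** The sensor is either *awake* or *asleep*. In each slot:
> 1. If it is awake and $w\ge t$, it falls asleep. If it is asleep and $w\le s$, it wakes up.
> 2. In a good state, it transmits whenever feasible. In a bad state, it waits.
> 3. In a marginal state, it transmits if and only if it is awake and $\min(b,r)\ge L$.

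On a static channel, the sensor is greedy when awake and silent when asleep. During a sleep the buffer fills, and overflow then lowers the workload while the battery charges.

## IV. Scaling Properties

We first give three lemmas that constrain every policy and one that evaluates Algorithm 1. We then state the main results. Throughout, $c$, $C$, and $\alpha$ are positive constants that do not depend on $B$ or on the policy and may change from line to line.

**Definition 1 (Inefficiency).** The inefficiency of a slot is $i=g(h)-(p(h)-p_*)a\ge0$. It is positive exactly when a good slot is unused or a bad slot is used. On a static channel it is always zero.

**Definition 2 (Corrected workload).** Fix a solution $\chi$ of $P^h\chi-\chi=g-\nu(g)$, with $\chi=0$ on a static channel. The corrected workload is $z=w+\chi(h)$.

By (3),
$$\Delta z=\xi+i+o-d, \tag{5}$$
where
$$\xi=(l-\lambda)-(u-p_*\rho)-a(F-p)+\chi(h')-P^h\chi(h)$$
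is bounded and has mean zero given the past and the action. Define
$$\sigma^2=\operatorname{Var}l+\operatorname{Var}u+\nu\big(\operatorname{Var}(\chi(h')\mid h)\big)+\nu\big(p(1-p)\mathbb I_{\{p>p_*\}}\big)+(1-p_*)\mu_+. \tag{6}$$
This is positive, because $l$ is an integer with mean in $(0,1)$.

Taking means in (5), and noting that $d\le l$ and that drops occur only near a full buffer, we get
$$\mathbb E(i+o)=D\le\lambda\,\mathbb P(b>B-c)\le CQ/B. \tag{7}$$
In particular, for fixed $\eta$ the average cost and the average backlog are asymptotically equal.

### A. Properties of every policy

The next three lemmas apply to any steady state. The test functions $\phi$ are smooth and may depend on $B$. The norm $\|\cdot\|$ is the supremum over the interval spanned by the possible values of $z$.

**Lemma 1.** *Let $1\le\Lambda\le B$ and $D_\phi=\mathbb E[i+o+d;\ z\in\operatorname{supp}\phi'']\le2D$. Then*
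$$\Big|\mathbb E\Big[\tfrac{\sigma^2}2\phi''(z)-\phi'(z)(d-i-o)\Big]\Big|\le C\Big[\|\phi''\|\big(D_\phi+\mathbb P(b>\Lambda)\big)+\|\phi'''\|(1+\Lambda D_\phi)+\|\phi''''\|(1+Q)\Big]. \tag{8}$$

**Lemma 2.** *Suppose that $z/B$ converges in law to $Z$.*

1. *If $x>-\kappa$ and $\mathbb E[d;\ z\le yB]=o(1/B)$ for every $y<x$, then $Z$ stochastically dominates the uniform law on $[-\kappa,x]$.*
2. *If $BD\to\delta<\infty$, then $\delta\ge\sigma^2/(2(1+\kappa))$, and the same domination holds with $x=\sigma^2/(2\delta)-\kappa$.*

The third lemma is the key to the lower bounds. It charges a policy in holding cost for the workload that it removes by overflow.

**Lemma 3.** *Suppose that $\phi'\ge0$, $\|\phi'\|=o(B^{3/2})$, $\|\phi''\|=o(B)$, and*
$$\limsup\ B^{-2}\int_{B-M}^{B}\big(\phi'(x)-B/\lambda\big)^+dx<K.$$
*Then, for some $\varepsilon>0$,*
$$\mathbb E[\phi'(z)(d-i-o)]\le\mathbb E[b;\ b\ge\varepsilon B]+CB\,\mathbb E\,i+o(Q). \tag{9}$$

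### B. Properties of the hysteresis policy

On a static channel, a sensor with unlimited energy and buffer has backlog recursion $X\mapsto(X-F)^++l$. Equating second moments gives its stationary mean,
$$Q_0=\frac{\operatorname{Var}l+\lambda(1-\lambda)}{2(p-\lambda)}.$$

**Lemma 4.** *Let $T=B$ or $T=B^{2/3}$. Suppose that $s\ge B-M$, $s/T\to x_1$, $t/T\to x_2>x_1$, and $\limsup t/B<1$. Under Algorithm 1,*
$$D\sim\frac{\sigma^2}{s+t+2M}, \tag{10}$$
$$Q\le\frac{\sigma^2KB^2+\big((t^+)^3-(s^+)^3\big)/3}{(t-s)(s+t+2M)}+\frac{BD}{\mu_+}+O(L)+o(T^2/B). \tag{11}$$
*If $T=B$ and $t\le0$, the last term can be replaced by $o(1)$. If, in addition, the channel is static, $O(L)$ can be replaced by $Q_0$.*

### C. Properties of the optimal cost

**Proposition 1 (Linear scale).** *If $\eta/B^2\to\beta\in[0,\infty)$, then*
$$\frac{J^*}{B}\to\min_{1-\kappa\le x\le1}\frac{(x^+)^2+\beta\sigma^2}{2(x+\kappa)}. \tag{12}$$
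*For fixed $\eta$, the limit is $((1-\kappa)^+)^2/2$.*

**Proposition 2 (Critical battery).** *Suppose that $(B-M)/B^{2/3}\to y\in\mathbb R$ and $\eta=o(B^{4/3})$. Then $J^*=\Theta(B^{1/3})$. If the channel is static, or if $\eta/B\to\infty$, then $J^*/B^{1/3}$ converges to the unique positive solution $j=j(y)$ of*
$$2\int_y^\infty\Big(j-\frac{(x^+)^2}2\Big)^+dx=\sigma^2K. \tag{13}$$
*In particular, $j(0)=\frac12(3\sigma^2K/2)^{2/3}$.*

**Proposition 3 (Large battery).** *Suppose that $\kappa>1$ and $\eta=O(B)$. Then $J^*=\Theta(\log B)$ if a good state exists, and $J^*=\Theta(1)$ otherwise. If the channel is static and $\eta=o(B)$, then*
$$J^*\to Q_0+\sigma^2\min_{0<x\le\kappa-1}\frac{K+x/\lambda}{x(2\kappa-x)}. \tag{14}$$

**Proposition 4 (Monotone policies).** *On a static channel, any sequence of deterministic stationary policies whose actions are non-decreasing in both $b$ and $e$ satisfies*
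$$\liminf\frac QB\ge\frac1{2(1+\kappa)}.$$

All the upper bounds come from Algorithm 1. By (10) its drop rate is $O(1/B)$, and by Lemma 2 no policy has a smaller order. In (14), the drop rate is asymptotic to $\sigma^2/((2\kappa-x)B)$, which is at most twice the lower bound of Lemma 2. The backlog stays bounded because a sleep costs $\Theta(B^2)$ in total but is needed only once in $\Theta(B^2)$ slots.

It takes a very large penalty to remove the effect. On a static channel, Proposition 4 and Lemma 2 show that the cost of a monotone policy, divided by $B$, is asymptotically at least the expression in (12) at $x=1$. That value exceeds the minimum whenever $\beta\sigma^2<1+2\kappa$. So greedy transmission can be asymptotically optimal only if $\eta$ grows at least quadratically in the buffer size.

The upper bounds on $J^*$ also hold for any stochastically smaller arrival law. The sensor can add dummy arrivals, simulate the heavier system, and copy its transmissions whenever it has a real packet. By induction on time, the real system has no more backlog, no more drops, and no less energy than the simulated one.

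## V. Numerical Examples

The values below are evaluations of the limits above, not simulations.

### A. Static channel

Take $p=1$, $e_{\rm TX}=1$, Bernoulli$(1/2)$ data and energy arrivals, and any fixed $\eta$. Then $\sigma^2=1/2$, $K=2$, and $Q_0=1/2$. The leading terms of the average backlog are as follows.

| Battery size | Optimal policy | Lower bound for monotone policies |
|---|---|---|
| $N_e=N_b/2$ | $N_b/8$ | $N_b/3$ |
| $N_e=N_b$ | $0.655\,N_b^{1/3}$ | $N_b/4$ |
| $N_e=2N_b$ | $7/6$ | $N_b/6$ |

### B. Fading channel

The simulations in [1] use success probabilities $0.2,0.3,\dots,0.9$ with stationary weights $(1,2,2,2,2,2,2,1)/14$, together with $\rho=0.7$ and $e_{\rm TX}=1$. Then $p_*=0.4$, and the capacity is about $0.459$ packets per slot. At this load and for fixed $\eta$, equal sizes $N_e=N_b$ give an optimal backlog asymptotic to $0.18N_b$. The transition occurs at $N_e=2.5N_b$.

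The policies computed in [1] use the discount factor $\gamma=0.98$ and $\eta=50>\gamma/(1-\gamma)$. A dropped packet then costs more than one that waits forever. Our results concern the average cost and do not describe those policies.

## VI. Conclusion

For an EHS at capacity with a fixed overflow penalty, overflow can take the place of admission control. Once the battery can pay for a full buffer, it reduces the average backlog from linear order to a cube root, and beyond that point to a logarithm or a constant. With fading, we have determined only the order of the cost in Proposition 3, and in Proposition 2 when $\eta=O(B)$. We have not treated loads above capacity or the harvesting rates excluded by (2).

## Appendix

### A. Two standard estimates

We write $\mathbb E_0$ for expectation given the past and the current action.

*Averaging.* Let $Y$ be a fixed function of $h$, and let $W$ be a function of the state, including the mode if there is one. Choose $\chi_Y$ with $P^h\chi_Y-\chi_Y=Y-\nu(Y)$. Stationarity gives $\mathbb E[W\Delta\chi_Y]=-\mathbb E[\chi_Y(h')\Delta W]$, so
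$$\big|\mathbb E[W\,(Y(h)-\nu(Y))]\big|\le C\,\mathbb E|\Delta W|. \tag{15}$$

*Tails.* The variables
$$l-F\,\mathbb I_{\{p\ge p_*\}},\qquad u-p_*\mathbb I_{\{p\ge p_*\}},\qquad F\,\mathbb I_{\{p>p_*\}}-l,\qquad p_*\mathbb I_{\{p>p_*\}}-u$$
have stationary means $-\mu_-,-\mu_-,-\mu_+,-\mu_+$. Let $S_k$ be the sum of one of them over $k$ consecutive slots. By the Poisson equation used above, the centered sum is within a constant of a martingale with bounded increments. Azuma's inequality gives, from any initial channel state,
$$\mathbb P(S_k\ge x)\le C\exp(-\alpha(x+k)),\qquad x\ge-c. \tag{16}$$
Let $H$ be the supremum of the four sums over slots $-k,\dots,-1$, for all $k\ge0$. A union bound gives
$$\mathbb P(H\ge x)\le C\exp(-\alpha x). \tag{17}$$

### B. Proof of Lemma 1

Let $v=\mathbb E_0\xi^2$. Since $\mathbb E\,\Delta\phi(z)=0$, Taylor's formula and (5) give
$$\mathbb E[\phi'(z)(d-i-o)]=\tfrac12\mathbb E[\phi''(z)v]+O\big(\|\phi''\|D_\phi+\|\phi'''\|\big). \tag{18}$$
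It remains to replace $v$ by $\sigma^2$. The action enters $v$ only through the term $ap(1-p)$. We have
$$ap(1-p)=(1-p_*)ap-pg+pi,\qquad ap=\lambda-\mathbb E_0\Delta b-\mathbb E_0d.$$
Put $\hat b=\min(b,\Lambda+c)$, so that $\Delta\hat b=\Delta b$ when $b\le\Lambda$. Then
$$v=v_1(h)-(1-p_*)\mathbb E_0\Delta\hat b+O\big(i+\mathbb E_0d+\mathbb I_{\{b>\Lambda\}}\big),$$
where
$$v_1(h)=\operatorname{Var}l+\operatorname{Var}u+\operatorname{Var}(\chi(h')\mid h)+(1-p_*)\lambda-pg.$$
Since $\lambda=\mu_++\nu(p\,\mathbb I_{\{p>p_*\}})$, we have $\nu(v_1)=\sigma^2$. By (15), replacing $v_1(h)$ with $\sigma^2$ in (18) costs $O(\|\phi'''\|)$.

Finally, stationarity of $\hat b\,\phi''(z)$ gives
$$\mathbb E[\phi''(z)\Delta\hat b]=-\mathbb E[\hat b\,\phi'''(z)\Delta z]+O\big(\|\phi'''\|+(1+Q)\|\phi''''\|\big).$$
In the first term on the right, $\xi$ contributes zero and $i+o-d$ contributes $O(\Lambda\|\phi'''\|D_\phi)$. This proves (8). ∎

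### C. Proof of Lemma 2

The limit $Z$ lies in $[-\kappa,1]$.

**Part 1.** Let $G\ge0$ be smooth with compact support in $(-\infty,x)$, and set $\phi'(z)=BG(z/B)$. By hypothesis, $\mathbb E[\phi'(z)d]\to0$. Hence (18) gives $\mathbb E[G(z/B)(i+o)]=O(1/B)$. Applying this to a second such function that equals 1 on the support of $G$ shows that $D_\phi=O(1/B)$.

Lemma 1 with $\Lambda=B$ now gives $\mathbb E\,G'(Z)\le0$. As $G$ is arbitrary, the distribution function of $Z$ is convex on $(-\infty,x)$. It vanishes below $-\kappa$ and is at most 1. It is therefore at most $(y+\kappa)/(x+\kappa)$ at each $y\in[-\kappa,x)$.

**Part 2.** Let $G\ge0$ be smooth with compact support, and set $\phi'(z)=B\int_{-\infty}^{z/B}G$. Lemma 1 with $\Lambda=B$ gives
$$\tfrac{\sigma^2}2\,\mathbb E\,G(Z)\le\delta\int G.$$
So $Z$ has a density bounded by $2\delta/\sigma^2$. Both claims follow because $Z\in[-\kappa,1]$. ∎

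### D. Proof of Lemma 3

If $d>0$, then $z\ge B-M-c$. Define $\psi'$ to be $(\phi'-B/\lambda)^+$ multiplied by a ramp that rises linearly from 0 at $B-M-c-\sqrt B$ to 1 at $B-M-c$. Let $\psi$ vanish to the left of the ramp.

Then $0\le\psi'\le\phi'$, and $\psi'$ has Lipschitz constant $o(B)$. The ramp adds only $o(B^2)$ to $\psi$. So, for a small $\varepsilon>0$ and all large $B$,
$$0\le\psi\le\Psi:=(1-3\varepsilon)KB^2.$$

Choose a smooth function $\theta_1$ that equals 0 on $[0,\varepsilon]$, equals 1 on $[1-\varepsilon,1]$, and satisfies $0\le\theta_1'(x)\le2x/(1-3\varepsilon)$. This is possible because $\int_\varepsilon^{1-\varepsilon}2x\,dx=1-2\varepsilon$. Put $\theta=\theta(b)=\theta_1(b/B)$.

When $d>0$, we have $\theta=1$ and $\phi'\le\psi'+B/\lambda$. Therefore
$$\mathbb E[\phi'(d-i-o)]\le\mathbb E[\theta\psi'(d-i-o)]+BD/\lambda. \tag{19}$$
By (7), the last term is at most $\mathbb E[b;\ b>(1-\varepsilon)B]+o(Q)$.

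To bound the other term, set $\psi_0=\Psi\mu_+/(\mu_++\mu_-)$ and expand the increment of $\theta(b)(\psi(z)-\psi_0)$ to first order. The remainder is $o(B)$, and it vanishes unless $b\ge\varepsilon B/2$. That event has probability $O(Q/B)$. Also, $d=0$ wherever $\theta'\ne0$. Stationarity thus gives
$$\mathbb E[\theta\psi'(d-i-o)]=\mathbb E[\theta'(\psi-\psi_0)(\lambda-ap)]+o(Q). \tag{20}$$

Let $Y_+(h)=\lambda-p\,\mathbb I_{\{p>p_*\}}$ and $Y_-(h)=p\,\mathbb I_{\{p\ge p_*\}}-\lambda$, so that $\nu(Y_\pm)=\mu_\pm$. By Definition 1,
$$-Y_-(h)-Ci\le\lambda-ap\le Y_+(h)+Ci.$$
The functions $\theta'(\psi-\psi_0)^\pm$ are $O(B)$. Their increments are $o(B)$ and vanish when $b<\varepsilon B/2$. By (15), the right side of (20) is at most
$$\mathbb E\big[\theta'\big(\mu_+(\psi-\psi_0)^++\mu_-(\psi-\psi_0)^-\big)\big]+CB\,\mathbb E\,i+o(Q).$$
The factor multiplying $\theta'$ is at most $\Psi\mu_+\mu_-/(\mu_++\mu_-)=\Psi/(2K)$. By the choice of $\theta_1$,
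$$\frac{\Psi}{2K}\,\theta'(b)\le b\,\mathbb I_{\{\varepsilon B\le b\le(1-\varepsilon)B\}}.$$
Substituting in (19) proves (9). ∎

### E. Proof of Lemma 4

Let $R$ be the steady-state probability that the sensor wakes up in a given slot. It equals the probability that the sensor falls asleep. Put $m=\min(b,r)$, so that $b=w^++m$.

**Step 1 (Inefficiency).** If there is no good state, then $i=0$. Otherwise, $i>0$ requires $b=0$ or $r<p_*$. While either coordinate is below $L$, only good slots are used. Looking back to the last time that this coordinate was at least $L$ shows that $i>0$ implies $H\ge L-c$. Such a time exists almost surely because $\mu_+>0$. By (17), a large $L_0$ ensures that $\mathbb E\,i=O(B^{-4})$.

**Step 2 (Awake slots).** Call an awake slot a *flush* slot if $m\ge L$ in every slot from the latest wake-up through the present one. Call the other awake slots *ordinary*. An infinite past of awake slots with $m\ge L$ has probability zero because $\mu_->0$.

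In an ordinary slot, look back to the last time that $m<L$. All good and marginal slots after that time were used. Hence
$$m\le L+c+H\quad\text{in ordinary slots}, \tag{21}$$
and $\mathbb E[m;\text{ordinary}]=O(L)$.

If the channel is static and $t\le0$, then $m=b$ in awake slots, and $m<L$ means $b=0$. From that time on, $b$ follows the recursion that defines $Q_0$. It is thus bounded by the stationary solution of that recursion, and $\mathbb E[m;\text{ordinary}]\le Q_0$.

In a flush slot $k$ slots after a wake-up, $b\le B+S_k$, where $S_k$ sums the first variable in Appendix A. Similarly, $r$ is at most $M$ plus the sum of the second variable. We have $\mathbb E|S_k+k\mu_-|=O(1+\sqrt k)$, and the terms with $k>2B/\mu_-$ are exponentially small by Azuma's inequality. Summing over $k$ and using (16) gives
$$\mathbb E[m;\text{flush}]\le R\Big(\frac{B^2}{2\mu_-}+O(B^{3/2})\Big),\qquad \mathbb P\big(\text{flush},\ b>B-c\text{ or }r>M-c\big)\le CR. \tag{22}$$
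An awake slot with $d>0$ has $r>B-t-c$, so $m=\Omega(B)$. By (17), (21), and (22), $\mathbb E[d;\text{awake}]=O(R+B^{-4})$.

**Step 3 (Sleeping slots).** For any function $X$ of the state, stationarity gives
$$\mathbb E[\Delta X;\text{asleep}]=\mathbb E[X;\text{wakes up}]-\mathbb E[X;\text{falls asleep}]. \tag{23}$$
The sensor wakes up with $z=s+O(1)$ and falls asleep with $z=t+O(1)$. If $o>0$ in a sleeping slot, the next workload is at most $B-M\le s$, so the sensor wakes up. Thus $\mathbb E[o;\text{asleep}]=O(R)$. Taking $X=z$ in (23) and using Steps 1 and 2, we get
$$D=R\big(t-s+O(1)\big)+O(B^{-4}). \tag{24}$$

In a sleeping slot, $\mathbb E_0\Delta b\ge Y_+(h)-\mathbb E_0d$, with $Y_+$ as in Appendix D. Taking $X=b$ and then $X=b^2/2$ in (23), and applying (15), gives
$$\mu_+\mathbb P(\text{asleep})\le CRB+D,\qquad \mu_+\mathbb E[b;\text{asleep}]\le\frac{RB^2}2+BD+O(RB+D). \tag{25}$$

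**Step 4 (Cycle identity).** Let $\phi'(-M)=0$, so that $|\phi'(z)|\le\|\phi''\|\,|z+M|$. By (23)–(25) and Taylor's formula,
$$\mathbb E[\phi'(z)(d-i-o);\text{asleep}]=R\big(\phi(t)-\phi(s)\big)+O\big(\|\phi''\|(RB+B^{-4})\big).$$
In awake slots, the terms in $d$ and $i$ contribute $O(\|\phi''\|(RB+B^{-3}))$ by Steps 1 and 2. So does the term in $o$ over flush slots, by (22).

In an ordinary slot, $m\le\log^2B$ except on an event of probability $O(B^{-4})$. If also $o>0$, then $r>M-c$, so $b=m$ and $|z+M|=O(\log^2B)$. Since $\mathbb E\,o\le D$, these slots contribute $O(\|\phi''\|(D\log^2B+B^{-3}))$. Lemma 1 with $\Lambda=B$ now yields
$$\tfrac{\sigma^2}2\mathbb E\phi''(z)=R\big(\phi(t)-\phi(s)\big)+O\Big(\|\phi''\|(RB\log^2B+B^{-3})+\|\phi'''\|(1+BD)+\|\phi''''\|(1+Q)\Big). \tag{26}$$

**Step 5 (Evaluation).** Take $\phi(z)=(z+M)^2$ in (26). Since $s+t+2M\ge2B$ and $t-s=\Theta(T)$,
$$R\sim\frac{\sigma^2}{(t-s)(s+t+2M)}=\Theta\Big(\frac1{TB}\Big).$$
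With (24), this proves (10). Steps 2 and 3 give
$$Q\le\mathbb E[w^+;\text{awake}]+\mathbb E[m;\text{ordinary}]+(1+o(1))RKB^2+BD/\mu_+.$$
If $t\le0$, the first term vanishes, which proves the last two assertions of the lemma. In general this term is at most $t^+$, so $Q=O(T)$.

Fix $\varepsilon>0$. By mollification, choose a bounded smooth $G$ with bounded derivatives such that
$$\min(x^+,|x_2|+1)\le G(x)\le(x+\varepsilon)^+.$$
Apply (26) with $\phi''(z)=2TG(z/T)/\sigma^2$. The error is $O(\log^2B)$, so
$$\mathbb E[w^+;\text{awake}]\le\frac{R}{3\sigma^2}\Big(\big((t+\varepsilon T)^+\big)^3-\big((s+\varepsilon T)^+\big)^3\Big)+O(\log^2B).$$
Since $RT^3=\Theta(T^2/B)$ and $\varepsilon$ is arbitrary, (11) follows. ∎

### F. Proof of Proposition 1

**Upper bound.** Apply Lemma 4 with $s=x_1B$ and $t=x_2B$, where $1-\kappa<x_1<x_2<1$. Then let $x_1$ and $x_2$ tend to a minimizer in (12).

**Lower bound.** Pass to a subsequence on which $z/B$ converges in law and $BD\to\delta\in[0,\infty]$. Drops require $z\ge B-M-c$, so Part 1 of Lemma 2 applies with endpoint $1-\kappa$. Together with Part 2, this shows that $\delta>0$ and that $Z$ dominates the uniform law on $[-\kappa,x]$, where
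$$x=\max\Big(1-\kappa,\ \frac{\sigma^2}{2\delta}-\kappa\Big)\in[1-\kappa,1].$$
Since $b\ge w^+$, we have $\liminf Q/B\ge(x^+)^2/(2(x+\kappa))$. Also, $\liminf\eta D/B\ge\beta\sigma^2/(2(x+\kappa))$. Adding the two bounds proves (12). ∎

### G. Proof of Proposition 2

Let $T=B^{2/3}$. The left side of (13) is continuous in $j$, zero at $j=0$, unbounded, and strictly increasing wherever it is positive. So $j(y)$ is well defined, and $\sqrt{2j(y)}>y$.

**Upper bound.** Take $s=B-M$ and $t=\sqrt{2j(y)}\,T$. By (13), the first term of (11) is $(j(y)+o(1))B^{1/3}$. The other terms and $\eta D$ are $o(B^{1/3})$.

**Lower bound.** Fix $0<j<j(y)$. Let $G$ be a mollification, with small radius $\delta$, of
$$x\mapsto\Big(j-\tfrac12\big((x-2\delta)^+\big)^2\Big)^+.$$
Then $G\ge0$, $G=j$ on $(-\infty,\delta]$, $G=0$ beyond some $\bar x>\delta$, and $-x^+\le G'(x)\le0$. For small $\delta$ we also have $2\int_y^\infty G<\sigma^2K$. Set
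$$\phi'(z)=\frac{2T^2}{\sigma^2}\cdot\frac{z+M+\max|\chi|}{B}\,G(z/T).$$
The norms of $\phi',\phi'',\phi''',\phi''''$ are $O(T^2)$, $O(T)$, $O(1)$, and $O(1/T)$. Since $T^3=B^2$, Lemma 3 applies.

For $z\le\delta T$, we have $\frac{\sigma^2}2\phi''(z)=jB^{1/3}$. For larger $z$, the quantity $jB^{1/3}$ is negligible compared with $\min(z,\bar xT)$. So, uniformly in $z$,
$$\tfrac{\sigma^2}2\phi''(z)\ge jB^{1/3}-(1+o(1))\min(z^+,\bar xT).$$
With $\varepsilon$ from Lemma 3, Markov's inequality gives
$$\mathbb E\min(z^+,\bar xT)\le\mathbb E[b;\ b<\varepsilon B]+O(1)+o(Q).$$
With $\Lambda=B^{5/6}$, the right side of (8) is $O(1)+o(Q)$, by (7) and Markov's inequality. Combining these estimates with (9), we obtain
$$jB^{1/3}\le(1+o(1))Q+CB\,\mathbb E\,i+O(1). \tag{27}$$

By (7), $B\,\mathbb E\,i\le CQ$, so $Q=\Omega(B^{1/3})$ for every policy. On a static channel, $i=0$. If $\eta/B\to\infty$, the upper bound forces an optimal policy to have $B\,\mathbb E\,i\le BD=o(B^{1/3})$. In both cases, letting $j\uparrow j(y)$ in (27) gives the exact constant. ∎

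### H. Proof of Proposition 3

**Upper bounds.** Apply Lemma 4 with $T=B$, $t=0$, and $s=-xB$, where $0<x<\kappa-1$. This gives $Q=O(L)$ and $\eta D=O(1)$. On a static channel $\mu_+=\lambda$, and the lemma gives
$$Q\le Q_0+\sigma^2\frac{K+x/\lambda}{x(2\kappa-x)}+o(1).$$
If $\eta=o(B)$, then $\eta D\to0$. Taking the infimum over $x$ gives the upper bound in (14).

**Orders of the lower bounds.** Each backlog is at least $\min(l,B)$ for the preceding arrival $l$, so $Q\ge\lambda$ for large $B$.

Suppose that a good state exists. Put $k=\lfloor2Q\rfloor$, so that $\mathbb P(b\le k)\ge1/2$. The channel is irreducible and $\mathbb P(l=0)>0$. Hence there is a constant $c_0>0$ such that, from any state, with probability at least $c_0^{k+1}$ the next $(k+1)N_h$ slots have no arrivals and include $k+1$ good slots with $F=1$. If $b\le k$, one of these good slots must go unused. Therefore
$$(k+1)N_h\,\mathbb E\,i\ge c\,c_0^{k+1}.$$
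Since $\mathbb E\,i\le CQ/B$, this forces $Q=\Omega(\log B)$.

**Exact lower bound.** Let the channel be static. We may assume that $Q=O(1)$, so that $D=O(1/B)$. Fix $j>0$ smaller than the second term of (14). Let $G\ge0$ be smooth, equal to 1 on $(-\infty,1]$, and equal to 0 on $[2,\infty)$. Set
$$\phi'(z)=\frac{2j}{\sigma^2}(z+M)\,G(z/B^{3/4}).$$
Then $\|\phi''\|=O(B^{1/4})$ and $\mathbb P(z>B^{3/4})=O(B^{-3/4})$, so $\frac{\sigma^2}2\mathbb E\phi''(z)\to j$. The right side of (8), with $\Lambda=B$, tends to zero. The normalized integral in Lemma 3 tends to
$$\int_{1-\kappa}^0\Big(\frac{2j(x+\kappa)}{\sigma^2}-\frac1\lambda\Big)^+dx=\max_{0\le x\le\kappa-1}\Big(\frac{jx(2\kappa-x)}{\sigma^2}-\frac x\lambda\Big)<K.$$
Lemmas 1 and 3 therefore give $\mathbb E[b;\ b\ge\varepsilon B]\ge j-o(1)$.

Let $X_n$ be the value at time 0 of the recursion $X\mapsto(X-F)^++l$, started from zero at time $-n$. Then $X_n\le cn$, and $b\ge X_n$ once $B\ge cn$. Since $\mathbb P(b\ge\varepsilon B)\to0$,
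$$\liminf\mathbb E[b;\ b<\varepsilon B]\ge\mathbb E X_n.$$
The right side increases to $Q_0$ as $n\to\infty$. Thus $\liminf Q\ge Q_0+j$, which proves (14). ∎

### I. Proof of Proposition 4

Fix $\varepsilon\in(0,1)$ and put $b_1=\lfloor(1-\varepsilon)B\rfloor$. If the policy never transmits at backlog $b_1$, it never transmits at a smaller backlog either. Then $b\ge b_1$ in steady state, which is stronger than the bound derived below.

Otherwise, let $\tau$ be the least value of $r$ at which the policy transmits with backlog $b_1$. Pass to a subsequence on which $\tau/B\to\tau_0\in[0,\kappa]$ and $z/B$ converges in law to $Z$.

The policy waits whenever $b\le b_1$ and $r<\tau$. A state with $b<b_1$ and $r<\tau-p_*$ can therefore be reached only by waiting in another state of the same kind. In steady state, the sensor would have waited throughout the infinite past without dropping a packet, which has probability zero. Hence, almost surely,
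$$b\ge\min(b_1,\ w+\tau-p_*). \tag{28}$$

The policy transmits whenever $b\ge b_1$ and $r\ge\tau$. Suppose that $b>B-c$ and $r\ge\tau+\varepsilon B$, and look back to the last slot with $b<b_1$ or $r<\tau$. One coordinate has risen by at least $\varepsilon B-c$ since then, although the sensor transmitted in every later slot. By (17), this event has exponentially small probability.

Part 1 of Lemma 2 therefore applies with $x=1-\tau_0-\varepsilon$. So $Z+\tau_0$ dominates the uniform law on $[\tau_0-\kappa,1-\varepsilon]$, and hence the uniform law on $[-\kappa,1-\varepsilon]$. By (28) and $b\ge0$,
$$\liminf\frac QB\ge\frac{(1-\varepsilon)^2}{2(1-\varepsilon+\kappa)}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
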